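# Deciding Differential Privacy for Programs with Hidden Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known decision procedures for differential privacy of DiP automata are complete when the output reveals which transition each noisy comparison selects. We study automata that may instead hide the result of a comparison, use it to add an integer vector to a set of counters, and later publish exact totals. We assume continuous Laplace noise and control flow that does not depend on the counters. A sample used in a hidden comparison is compared with one variable and then discarded. We prove that the privacy of such an automaton is determined by its *extreme* runs, in which the published totals maximize a linear function. Up to factors independent of its length, the optimal privacy cost of a path equals a matching number of the partial orders that these runs impose on the samples. Consequently, it is decidable whether some constant $d$ makes the automaton $d\epsilon$-differentially private for all $\epsilon>0$ and all input lengths. The problem is PSPACE-complete. It takes linear time when the number of variables, the number of counters and the size of the increments are fixed.

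## I. Introduction

Differential privacy [1] limits how much one person's data can change the distribution of a program's output. The Sparse Vector Technique (SVT) [2] achieves it while comparing arbitrarily many noisy query answers with a noisy threshold. Its privacy cost grows with the number of positive results that it announces, and the published variants that omit a cutoff on this number are not private [3].

Checking privacy is undecidable in general [4]. Chadha, Sistla and Viswanathan [5] found a decidable class of programs with unboundedly many real inputs, the *DiP automata*. They showed that privacy amounts to the absence of four patterns in the control graph. Chadha, Sistla, Viswanathan and Bhusal [6] extended this to several storage variables, and Farzan, Li, Nikolov and Nittoor [7] developed an approach through couplings. These characterizations rely on *output distinction*: the observer can tell which transition each comparison selected.

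Hiding the comparisons changes the problem. Suppose that two batches of $n$ queries are compared with one noisy threshold, with no cutoff. Let $N_1$ and $N_2$ be the numbers of positive results. Our results imply that publishing $(N_1,N_2)$, or just $N_1-N_2$, costs $\Theta(n\epsilon)$. Yet publishing the exact value of $N_1+2N_2$ costs $O(\epsilon)$, however large $n$ is. All three programs perform the same comparisons.

**Contributions.** We introduce *counting DiP automata*, which extend multi-variable DiP automata with hidden integer counters. A counting step compares a noisy input with one variable and, if the input is larger, adds an integer vector to the counters. It neither stores nor outputs its sample, and its result does not affect control. Counters may be published exactly, at any step and any number of times. Noise is continuous Laplace throughout.

Our main result, Theorem 1, determines the optimal privacy cost of every path up to factors independent of its length. Most values of the published totals can arise in many ways. A value that maximizes a linear function, however, fixes every comparison on which that function depends, and so imposes a partial order on the samples. We show that the cost is governed by a matching number of these orders. The theorem concerns one path at a time, so it also applies to programs whose public control is not finite-state.

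We then show that a counting automaton is private exactly when a finite graph describing its extreme runs avoids four patterns (Theorem 3). Deciding this is PSPACE-complete, and takes linear time for fixed numbers of variables and counters and a fixed bound on the increments (Corollary 4). To our knowledge, no complete procedure was known for programs that aggregate unboundedly many hidden comparisons of real inputs.

The sufficiency proof needs a new ingredient. The usual proof for SVT shifts the noise so that every comparison keeps its result, and in the example above this can cost $\Omega(n\epsilon)$. We let individual results change and preserve only their weighted sum, by moving the threshold along with a weighted quantile of the noisy inputs. This move distorts probabilities. We bound the distortion using a stability property of independent bits conditioned on an exact weighted sum. Continuity of the noise is essential, as the theorem is false for discrete Laplace noise.

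**Organization.** Section II fixes notation and Section III defines the model. Section IV gives the characterization and the decision procedure. Sections V and VI discuss related work and open questions. Theorem 1 is proved in the appendices.

## II. Preliminaries

*Notation.* We write $[\phi]$ for the indicator of a condition $\phi$, and $\mathbf 1$ for the all-ones vector. Lipschitz constants of functions on $\mathbb R^n$ refer to the norm $\|\cdot\|_\infty$. A positive function is *$\kappa$-log-Lipschitz* if its logarithm is $\kappa$-Lipschitz. Sums and reciprocals of $\kappa$-log-Lipschitz functions are $\kappa$-log-Lipschitz. In a partial order, every element is comparable with itself.

*Laplace distribution.* For $\kappa>0$, the distribution $\mathsf{Lap}(\kappa)$ has density $\frac\kappa2e^{-\kappa|z|}$. This density is $\kappa$-log-Lipschitz. Hence, for $\xi\sim\mathsf{Lap}(\kappa)$, so are $\Pr[c+\xi\ge0]$ and $\Pr[c+\xi<0]$ as functions of $c$.

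*Differential privacy.* Inputs are sequences of answers to queries of sensitivity one.

**Definition 1.** Real sequences $a,a'$ of equal length are *adjacent* if $\|a-a'\|_\infty\le1$. A randomized algorithm $\mathcal M$ is *$\epsilon$-differentially private* if $\Pr[\mathcal M(a)\in S]\le e^\epsilon\Pr[\mathcal M(a')\in S]$ for all adjacent $a,a'$ and all measurable $S$.

**Example 1.** Our running example is the following program. The integer weights $w[i]$ are public.

```
Algorithm 1: Weighted tally
  x ← Lap(ε);  c ← 0
  for i ← 1 to n do
      if a[i] + Lap(ε) ≥ x then c ← c + w[i]
  output c
```

We shall see that its cost is bounded independently of $n$ if the weights lie in a fixed set $\{1,\dots,W\}$. It is unbounded if weights of both signs may be used freely.

## III. Counting DiP Automata

### A. Syntax

At each step the analyst issues a public *command*, which can, for instance, select a weight or end a batch. The automaton draws independent samples $\mathsf{insample}\sim\mu+\mathsf{Lap}(d\epsilon)$ and $\mathsf{insample}'\sim\mu'+\mathsf{Lap}(d'\epsilon)$, with parameters given by its state. If the step reads an input, that input is added to both samples.

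**Definition 2.** A *counting DiP automaton* $\mathcal A$ has:

- finitely many states, one of them initial, each with rational parameters $(d,\mu,d',\mu')$ where $d,d'>0$;
- $k\ge1$ real variables $\mathsf x_1,\dots,\mathsf x_k$;
- $m\ge0$ integer counters, initially zero;
- finitely many transitions, each with a source, a command, a target, an output symbol and a set of counters to *flush*.

A flushed counter is published and reset to zero at the end of the step. Transitions are of three kinds.

1. A *non-input transition* reads nothing and has no guard.
2. A *comparison transition* reads an input. Its guard is a possibly empty conjunction of tests $\mathsf{insample}\ge\mathsf x_j$ and $\mathsf{insample}<\mathsf x_j$.
3. A *counting transition* reads an input and has no guard. It specifies a variable $\mathsf x_j$ and a vector $w\in\mathbb Z^m$, and adds $w$ to the counters if $\mathsf{insample}\ge\mathsf x_j$.

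A transition of the first two kinds may store $\mathsf{insample}$ in any set of variables, and may output one of $\mathsf{insample}$ and $\mathsf{insample}'$. A counting transition does neither. We impose two conditions.

**Public control.** Distinct transitions with the same source and command are comparison transitions with contradictory guards and different output symbols.

**Initialization.** On every path from the initial state, each variable is assigned before it is read.

Fix an integer $W\ge1$ that bounds the absolute values of all increments. Let $d_{\min}$ and $d_{\max}$ be the least and greatest of the parameters $d,d'$.

Allowing a second increment for the result $\mathsf{insample}<\mathsf x_j$ would add no power: use the difference of the two increments, and let the observer add the known remainder. Likewise, publishing without resetting is equivalent to flushing. The automata of [5] with positive scaling parameters are covered by the case of one variable, one command and no counters.

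### B. Paths

A *path* $\rho$ is a finite sequence of consecutive transitions starting at the initial state. Its set $V$ of *samples* has one element for the $\mathsf{insample}$ of each step, and one for each $\mathsf{insample}'$ that is output.

A sample is an *input sample* if its step reads an input. It is *counted* if its step is a counting transition, and *plain* otherwise. Let $D$ be the set of *disclosed* samples, those whose values are output. For a counted sample $i$, let $\tau(i)$ be the stored sample with which it is compared. Stored and disclosed samples are always plain.

Draw an arc $u\to v$ whenever a test in a guard requires sample $u$ to lie below sample $v$, strictly or not. The path is *feasible* if these arcs form no cycle. In that case $\preceq$ denotes their reflexive and transitive closure.

Let $F$ be the set of pairs $(t,\ell)$ such that step $t$ flushes counter $\ell$. A counted sample $i$ with increment $w$ has an *effect* $\omega_i\in\mathbb Z^F$. Its entry at $(t,\ell)$ is $w_\ell$ if $t$ is the first step, at or after the step of $i$, that flushes $\ell$. Its other entries are zero. Thus $\omega_i$ has at most $m$ nonzero entries, each of absolute value at most $W$.

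### C. Path probabilities

Fix $\epsilon>0$ and an input sequence $a$ for $\rho$. Let $a_v$ be the input read at the step of sample $v$, with $a_v=0$ for non-input samples. The value of $v$ is
$$Z_v=a_v+\mu_v+\xi_v ,$$
where the $\xi_v\sim\mathsf{Lap}(d_v\epsilon)$ are independent and $d_v,\mu_v$ are the parameters of that sample. The published totals form the *report*
$$R=\sum_{i\text{ counted}}\omega_i\,[Z_i\ge Z_{\tau(i)}].$$
An *observation* on $\rho$ is an event
$$E=\{\text{all guards of }\rho\text{ hold},\ \ Z_D\in S,\ \ R=r\},$$
where $S\subseteq\mathbb R^D$ is a Borel set and $r\in\mathbb Z^F$. Write $\Pr_a[E]$ for its probability. On an infeasible path this probability is zero, because a cycle forces distinct samples to have equal values.

**Definition 3.** The *cost* of $\rho$ is the least $d\ge0$ such that $\Pr_a[E]\le e^{d\epsilon}\Pr_{a'}[E]$ for all $\epsilon>0$, all observations $E$ on $\rho$ and all adjacent $a,a'$. The automaton is *differentially private* if the costs of its paths have a common finite bound.

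This path-by-path definition follows [5]. Suppose that the guards offered at each state and command are exhaustive. Then the observer's view is exactly $(\rho,Z_D,R)$. Summing over $\rho$ and $r$ shows that a common bound $d$ is equivalent to $d\epsilon$-differential privacy for every $\epsilon$, in the sense of Definition 1.

**Differential Privacy Problem.** Given a counting DiP automaton, decide whether it is differentially private.

## IV. Deciding Differential Privacy

Suppose that a report maximizes $\lambda\cdot R$ over all results of the hidden comparisons. The observer then knows that $Z_i\ge Z_{\tau(i)}$ whenever $\lambda\cdot\omega_i>0$, and that $Z_i<Z_{\tau(i)}$ whenever $\lambda\cdot\omega_i<0$. The first definition records this information.

**Definition 4.** A *resolution* of a feasible path is a vector $\lambda\in\{-2W,\dots,2W\}^F$. It replaces the hidden comparison of each counted sample $i$ by a guard, namely

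- the test "$\ge$", with arc $\tau(i)\to i$, if $\lambda\cdot\omega_i>0$;
- the test "$<$", with arc $i\to\tau(i)$, if $\lambda\cdot\omega_i<0$;
- the empty guard if $\lambda\cdot\omega_i=0$.

The old and new arcs together generate a relation $\preceq_\lambda$.

A counted sample meets at most one arc. Therefore $\preceq_\lambda$ is a partial order, and it agrees with $\preceq$ on plain samples.

A change of input can push a sample against a disclosed value, or push two ordered samples toward the wrong order. We call these situations conflicts.

**Definition 5.** A *conflict* of $(\rho,\lambda)$ is either

1. a singleton $\{u\}$, where $u$ is an input sample that is $\preceq_\lambda$-comparable with a disclosed sample; or
2. a pair of distinct $\preceq_\lambda$-comparable samples, at least one of which is an input sample.

Let $\nu(\rho,\lambda)$ be the largest number of pairwise disjoint conflicts, and let $\nu(\rho)=\max_\lambda\nu(\rho,\lambda)$.

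Our main theorem says that this matching number, which is defined from extreme reports alone, controls the privacy of all reports.

**Theorem 1.** *Every feasible path $\rho$ of a counting DiP automaton satisfies*
$$d_{\min}\,\nu(\rho)\ \le\ \operatorname{cost}(\rho)\ \le\ K\,d_{\max}\,\nu(\rho),$$
*where $K$ depends only on $m$ and $W$. One may take*
$$K=(4W+1)^{2m}(8K_0+12),\qquad K_0=2(W+1)(W+2)\operatorname{lcm}(1,\dots,W).$$

The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Example 2.** Consider Algorithm 1 with weights in $\{1,\dots,W\}$. A nonzero resolution puts all counted samples on the same side of the threshold. Every conflict then contains the threshold, so $\nu\le1$. If instead $n$ weights are positive and $n$ are negative, then $\lambda=1$ puts $n$ samples on each side, and $\nu\ge n$. The same happens when two batches are reported separately, with $\lambda=(1,-1)$. This proves the claims about $N_1$ and $N_2$ in the introduction.

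**Example 3.** Compare the first batch with a threshold $x$ and the second with an independent threshold $y$. Now $N_1-N_2$ is private, since every conflict contains $x$ or $y$. Next add a single step with guard $x\le\mathsf{insample}<y$. The sum $N_1+2N_2$ is private, since every conflict contains one of the three plain samples. The difference is no longer private, since $\lambda=-1$ places the whole first batch below the whole second batch.

**Example 4.** Theorem 1 also handles some programs that branch on a counter. Run Algorithm 1 with weights in $\{1,\dots,W\}$ until $c$ reaches a public bound $h\ge1$, and publish only the stopping time. Stopping at time $t$ is a disjoint union of observations on the path that counts $t-1$ samples, flushes, and then passes the guard $\mathsf{insample}\ge x$. This path has $\nu\le2$. Not stopping is a union of observations from Example 2. Hence the cost is bounded independently of both $n$ and $h$.

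*Remark (continuous noise is needed).* Run Algorithm 1 with unit weights and discrete Laplace noise on $\mathbb Z$. Let $X$ be the threshold and let $p(x)=\Pr[\xi\ge x]$, which is strictly decreasing on $\mathbb Z$. Given $X$, the ratio $c/2n$ concentrates at $p(X)$ on input $0^{2n}$, and at $(p(X)+p(X-1))/2$ on the adjacent input $0^n1^n$. The probability of a small interval around $p(0)$ therefore tends to $\Pr[X=0]>0$ in the first case and to zero in the second. So no argument that applies equally to discrete noise can prove Theorem 1.

*Remark (counted samples must not be stored).* Suppose that storing were allowed. Count $n$ samples against $x$ with weight 2. Count one more sample $y$ against $x$ with weight 1, and store it. Then require $n$ further samples to lie above $y$. In every resolution, each conflict contains $x$ or $y$. Yet the report 1 forces the first $n$ samples below the last $n$, and the argument of Appendix B gives cost at least $d_{\min}n$.

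We now turn to deciding whether $\nu$ is bounded over all paths. In a resolved path $(\rho,\lambda)$, call a stored sample *used* if a later guard tests against it. Let $\mathrm{Low}(x)$ be the set of samples whose own guard tests that they lie below the stored sample $x$. Define $\mathrm{High}(x)$ symmetrically. Both sets consist of input samples. Let $M(\rho,\lambda)$ be the maximum of the following numbers:

- (i) the number of used samples;
- (ii) the number of disclosed input samples;
- (iii) $\min(|\mathrm{Low}(x)|,|\mathrm{High}(y)|)$, for $x\preceq_\lambda y$;
- (iv) $|\mathrm{Low}(x)|$ for $x\preceq_\lambda y$ with $y$ disclosed, and $|\mathrm{High}(y)|$ for $x\preceq_\lambda y$ with $x$ disclosed.

**Lemma 2.** *With $M=M(\rho,\lambda)$, we have $M/(2k+1)\le\nu(\rho,\lambda)\le5M^3$.*

*Proof.* For the lower bound, consider the four quantities in turn. For (i), pair each used sample with one later sample that tests against it. These pairs are conflicts. Each sample lies in at most $k+1$ of them, so each pair meets at most $2k$ others. A greedy choice of disjoint pairs keeps at least a $1/(2k+1)$ fraction. The samples in (ii) and (iv) are singleton conflicts. In (iii), the two sets are disjoint by acyclicity, and each member of one forms a conflict with each member of the other.

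For the upper bound, take a family of disjoint conflicts. At most $2M$ of them contain a used sample or a disclosed input sample. Remove these. Every arc at a remaining sample comes from its own guard, and the other end of that arc is used.

For a remaining pair $u\prec_\lambda v$, the first and last arcs of a chain from $u$ to $v$ give used samples $x\preceq_\lambda y$ with $u\in\mathrm{Low}(x)$ and $v\in\mathrm{High}(y)$. There are at most $M^2$ choices of $(x,y)$, and by (iii) each accounts for at most $M$ pairs.

A remaining singleton below a disclosed sample $y$ lies in $\mathrm{Low}(x)$ for some used $x\preceq_\lambda y$. By (i) and (iv) there are at most $M^2$ such singletons. Likewise, at most $M^2$ lie above a disclosed sample. The total is at most $2M+M^3+2M^2\le5M^3$. ∎

We track these quantities in a finite *augmented graph* $\mathcal G$. The idea of recording the order of the variables in the state comes from [6]. Introduce two *markers* $x^*$ and $y^*$. Each may be set at most once, to the $\mathsf{insample}$ of the current step. A vertex of $\mathcal G$ records:

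- a state of $\mathcal A$;
- a vector $\bar\lambda\in\{-2W,\dots,2W\}^m$, which guesses the entry of $\lambda$ at the next flush of each counter;
- which variables and markers are set, and the order among their contents generated by the arcs so far;
- which of these contents have been used, and which have been disclosed.

The initial vertices have the initial state, any $\bar\lambda$, and nothing set. An edge executes one transition and may set markers. A counting transition with increment $w$ receives the guard given by the sign of $\bar\lambda\cdot w$. Afterwards, the entries of $\bar\lambda$ for the flushed counters are chosen afresh.

The recorded order can be updated exactly, because a new sample has arcs only to and from current contents of variables. Add these arcs, omit the edge if they close a cycle, take the transitive closure, and perform the assignments. Two variables or markers hold the same sample exactly when each is recorded as $\preceq$ the other.

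A *complete walk* leads from an initial vertex to a vertex with $\bar\lambda=0$. This final condition gives coefficient zero to increments that are never flushed. Complete walks therefore correspond to resolved feasible paths together with a choice of marked samples. The size of $\mathcal G$ is at most $|\mathcal A|\,(4W+1)^{2m}\,2^{O(k^2)}$.

Give an edge the label $\mathsf U$ if it uses some sample for the first time, and $\mathsf D$ if it discloses an input sample. Give it the label $\mathsf L$ if its sample belongs to $\mathrm{Low}(x^*)$, and $\mathsf G$ if its sample belongs to $\mathrm{High}(y^*)$. An edge is *cyclic* if it lies on a cycle of $\mathcal G$. We keep the names that [5] gives to the corresponding patterns.

**Definition 6.** A complete walk exhibits

1. a *leaking cycle* if it has a cyclic $\mathsf U$-edge;
2. a *disclosing cycle* if it has a cyclic $\mathsf D$-edge;
3. a *leaking pair* if it ends with $x^*\preceq y^*$ and has both a cyclic $\mathsf L$-edge and a cyclic $\mathsf G$-edge;
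4. a *privacy violating path* if it ends with $x^*\preceq y^*$, and either it has a cyclic $\mathsf L$-edge and $y^*$ is disclosed, or it has a cyclic $\mathsf G$-edge and $x^*$ is disclosed.

The automaton is *well-formed* if no complete walk exhibits any of these.

**Theorem 3.** *A counting DiP automaton is differentially private if and only if it is well-formed. In that case every path has cost at most $5Kd_{\max}(kN)^3$, where $N$ is the number of vertices of $\mathcal G$.*

*Proof.* Suppose that a complete walk exhibits a pattern. Insert arbitrarily many copies of a cycle through each of the cyclic edges named in that pattern. The final vertex does not change, and the corresponding quantity among (i)–(iv) grows without bound. By Lemma 2 and Theorem 1, so does the cost.

Conversely, suppose that $\mathcal A$ is well-formed. A walk has fewer than $N$ non-cyclic edges, since each enters a strongly connected component not visited before. Each $\mathsf U$-edge accounts for at most $k$ used samples, so (i) is at most $kN$. Similarly, (ii) is at most $N$. For a nonzero quantity in (iii) or (iv), take the walk that marks $x$ and $y$. In (iii), either all its $\mathsf L$-edges or all its $\mathsf G$-edges are non-cyclic. In (iv), all edges with the relevant label are non-cyclic. Thus $M(\rho,\lambda)\le kN$ for every resolved feasible path, and Lemma 2 and Theorem 1 give the bound. ∎

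**Corollary 4.** *The differential privacy problem for counting DiP automata is PSPACE-complete, with increments written in binary. For fixed $k$, $m$ and $W$, it is decidable in linear time.*

*Proof.* For fixed $k,m,W$, the graph $\mathcal G$ can be built in linear time. Its strongly connected components identify the cyclic edges. Each pattern is then a reachability question in the product of $\mathcal G$ with at most two bits, which record the kinds of cyclic edge seen so far.

In general, vertices of $\mathcal G$ have polynomial-size descriptions and edges can be checked in polynomial time. A nondeterministic machine can guess the walk and the required cycles one edge at a time. Savitch's theorem gives membership in PSPACE.

Hardness needs no counters, as in [6]. For completeness we give a reduction. Take a deterministic polynomial-space machine with a binary tape that halts on every input. Keep its state and head position in the control. Sample a reference variable $\mathsf x_0$ once. To write 1 in cell $j$, store in $\mathsf x_j$ a sample with guard $\mathsf{insample}\ge\mathsf x_0$. To write 0, use the guard $\mathsf{insample}<\mathsf x_0$. Begin by writing the initial tape.

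To read cell $j$, branch on the guards $\mathsf x_0\le\mathsf{insample}<\mathsf x_j$ and $\mathsf x_j\le\mathsf{insample}<\mathsf x_0$. Exactly the branch that matches the stored bit is feasible. On acceptance, enter a loop that reads inputs and outputs $\mathsf{insample}$. If the machine accepts, there is a disclosing cycle. Otherwise there are finitely many feasible paths, and the automaton is private. ∎

## V. Related Work

*Decision procedures.* The closest work is [5], [6], [7]. The automaton model, the question whether some $d$ exists, and the four patterns originate in [5]. Several variables, feasibility and PSPACE-completeness are treated in [6]. Without counters, our results give another proof of decidability for output-distinct automata, and what is new is the treatment of hidden comparisons. Barthe et al. [4] decide privacy for a language with finitely many inputs and outputs. Chistikov et al. [8] show that bounding the ratios of trace probabilities is undecidable for labelled Markov chains, whose control is hidden.

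*Privacy proof construction.* Approximate couplings [9], randomness alignment [10] and coupling strategies [11] prove SVT private by shifting samples. Appendix C moves the plain samples by shifts of this kind. The counted samples are handled by a different argument, which does not preserve their individual results.

*Quantiles.* Kim and Schrab [12] release the decision of a permutation test with noise independent of the number of permutations. They express the decision as a comparison with a quantile. We use the same fact that quantiles have low sensitivity. An exact total, however, confines the threshold to a gap between order statistics, and the length of that gap must also be controlled.

*Conditioned sums.* Lemma 5 is in the spirit of Efron's monotonicity theorem for log-concave variables conditioned on their sum [13]. Weighted sums need not be log-concave. We recover log-concavity by first conditioning on residues.

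## VI. Conclusion

We have shown that a counting DiP automaton is private exactly when its extreme runs have boundedly many disjoint conflicts. This gives a complete decision procedure for a class of programs that hide unboundedly many noisy comparisons. It runs in linear time when $k$, $m$ and $W$ are fixed.

The constant $K$ is exponential in $m$ and $W$, so our budgets serve to classify programs and are too large for calibrating noise. We do not know whether a polynomial bound holds. We also leave open the decision problem when counted samples may be stored or compared with several variables, and when control may depend on the counters. The second remark of Section IV shows that storing would require a different characterization.

## Appendix A. Auxiliary Definitions

A *sequence* here is a nonzero, finitely supported function $P:\mathbb Z\to[0,\infty)$. It is *log-concave* if its support is an interval and $P(s)^2\ge P(s-1)P(s+1)$ for all $s$. The *likelihood ratio order* is defined by
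$$P\le_{\rm lr}Q\quad\Longleftrightarrow\quad P(t)Q(s)\le P(s)Q(t)\ \text{ for all }s<t.$$
Let $\sigma$ be the upward shift, $(\sigma P)(s)=P(s-1)$.

We use the following facts. The first is in [14], and the second and third are in [15, Section 1.C].

- **(F1)** A convolution of log-concave sequences is log-concave. In particular, a sum of independent bits has a log-concave law.
- **(F2)** The relation $\le_{\rm lr}$ is transitive. If $P\le_{\rm lr}Q$, then $Q$ stochastically dominates $P$ after both are normalized.
- **(F3)** If $P\le_{\rm lr}Q$ and $U$ is log-concave, then $P*U\le_{\rm lr}Q*U$.

Two further facts follow directly from the definitions.

- **(F4)** If $P\le_{\rm lr}Q$ and $P'\le_{\rm lr}Q'$, then $PP'\le_{\rm lr}QQ'$, provided that these pointwise products are nonzero. Reflecting the argument reverses the order.
- **(F5)** If $P$ is log-concave, then $P(x)P(y)\le P(x')P(y')$ whenever $x',y'\in[x,y]$ and $x'+y'=x+y$. In particular, $P\le_{\rm lr}\sigma P$.

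## Appendix B. Necessity: Conflicts Cost Privacy

We prove the lower bound in Theorem 1. Fix a resolution $\lambda$ with $\nu=\nu(\rho)$ disjoint conflicts.

*The observation.* Let $r=\sum_{i:\,\lambda\cdot\omega_i>0}\omega_i$, and let $E$ be the observation with this report and with $S=[-1,1]^D$. The equality $R=r$ makes $\lambda\cdot R$ maximal, so it fixes the result of every hidden comparison with $\lambda\cdot\omega_i\ne0$. Hence, on $E$,
$$u\preceq_\lambda v\ \Longrightarrow\ Z_u\le Z_v .$$

Add an arc $i\to\tau(i)$ for each counted $i$ with $\lambda\cdot\omega_i=0$. The arcs still form no cycle. The points of $(-1,1)^V$ that satisfy all arcs strictly form a nonempty open subset of $E$. Therefore $\Pr_0[E]>0$, where $0$ is the all-zero input.

*The inputs.* Define an input sequence $\Delta$ as follows. An input step has entry $-1$ if its $\mathsf{insample}$ is the upper member of a chosen pair, or is a chosen singleton lying above a disclosed sample. Every other input step has entry $+1$. As before, $\Delta_v=0$ for non-input samples. Run the path with $\epsilon=1$ on the input $T\Delta$, where $T$ is a positive integer.

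A chosen pair $u\prec_\lambda v$ has $\Delta_u-\Delta_v\ge1$. So, on $E$,
$$|Z_u-T\Delta_u|+|Z_v-T\Delta_v|\ge T.$$
A chosen singleton $u$ satisfies $|Z_u-T\Delta_u|\ge T-1$ on $E$. Indeed, if $u$ is disclosed then $|Z_u|\le1$ and $|\Delta_u|=1$. Otherwise, either $\Delta_u=-1$ and $Z_u\ge-1$, or $\Delta_u=1$ and $Z_u\le1$.

Since the conflicts are disjoint, $E$ implies
$$\sum_{v\in V}d_v|\xi_v|\ \ge\ d_{\min}\nu\,(T-1)-\sum_{v\in V}d_v|\mu_v| .$$
The variables $d_v|\xi_v|$ are independent standard exponentials. For each $0<\eta<1$, Markov's inequality applied to $\exp(\eta\sum_v d_v|\xi_v|)$ gives
$$\Pr\nolimits_{T\Delta}[E]\le C\,e^{-\eta d_{\min}\nu T},$$
with $C$ independent of $T$.

On the other hand, consecutive members of $0,\Delta,2\Delta,\dots,T\Delta$ are adjacent, so
$$\Pr\nolimits_{T\Delta}[E]\ge e^{-T\operatorname{cost}(\rho)}\Pr\nolimits_0[E].$$
Letting $T\to\infty$ and then $\eta\to1$ gives $\operatorname{cost}(\rho)\ge d_{\min}\nu$. ∎

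## Appendix C. Sufficiency: Few Conflicts Imply Privacy

Lemmas 5 and 6 show how to preserve one positively weighted tally by moving its threshold. Lemma 7 shows that, once a few samples are set aside, the report is determined by such tallies, whose thresholds can move independently. We then combine these moves.

### Bits conditioned on a weighted sum

**Lemma 5.** *Let $I$ be a finite set and $w\in\{1,\dots,W\}^I$. Let $(b_u)_{u\in I}$ be independent bits with log-odds $\theta\in\mathbb R^I$. Fix $i\in I$ and integers $r,r'$ with $|r-r'|\le W$. If the events*
$$A=\{w\cdot b=r\},\qquad A'=\{b_i=0,\ w\cdot b=r'\}$$
*are nonempty, then $\Pr[A']/\Pr[A]$ is a $K_0$-log-Lipschitz function of $\theta$.*

*Proof.* The ratio equals $\sum_{b\in A'}e^{\theta\cdot b}\big/\sum_{b\in A}e^{\theta\cdot b}$. The gradient of its logarithm is $\mathbb E[b\mid A']-\mathbb E[b\mid A]$. It suffices to bound the $\ell_1$ norm of this vector by $K_0$, for every $\theta$.

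*Step 1: conditioning on residues.* Partition $I$ into nonempty classes $I_1,\dots,I_J$. One class is $\{i\}$, and the others group the remaining indices by weight, so $J\le W+1$. Let $\bar w_j$ be the weight of class $j$, and let $n_j$ be the number of ones in it. The $n_j$ are independent, and their laws $\pi_j$ are log-concave by (F1). Put
$$L=2\operatorname{lcm}(1,\dots,W),\qquad q_j=L/\bar w_j\ge2 .$$

A *cell* is a nonempty event that specifies $w\cdot b$ and every residue $n_j\bmod q_j$. The residue of the class $\{i\}$ determines $b_i$. Thus $A$ and $A'$ are both disjoint unions of cells. By convexity, it suffices to compare the conditional means of $b$ on one cell with total $r$ and one cell with total $r'$.

Write $n_j=\alpha_j+q_js_j$ on the first cell and $n_j=\alpha_j'+q_js_j$ on the second, with $s_j\in\mathbb Z$. Choose the representatives so that $\alpha_j-q_j<\alpha_j'\le\alpha_j$. Since $\bar w_jq_j=L$, the constraints on the totals become $\sum_js_j=t$ and $\sum_js_j=t'$, for integers $t,t'$ with
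$$t'-t=\frac{r'-r}{L}+\sum_{j}\frac{\alpha_j-\alpha'_j}{q_j}.$$
The first term lies in $[-\frac12,\frac12]$ and the sum lies in $[0,J)$. Hence
$$0\le t'-t\le J. \tag{1}$$

*Step 2: comparing the counts.* Define
$$P_j(s)=\pi_j(\alpha_j+q_js),\qquad P'_j(s)=\pi_j(\alpha'_j+q_js).$$
These sequences are log-concave by (F5). Since $\alpha_j-q_j\le\alpha_j'\le\alpha_j$, applying (F5) to $\pi_j$ also gives
$$P_j\le_{\rm lr}P_j'\le_{\rm lr}\sigma P_j. \tag{2}$$

Fix a class $j$. Let $Q$ and $Q'$ be the convolutions of the $P_l$ and of the $P'_l$ over $l\ne j$, where an empty convolution is the unit mass at zero. Replacing one factor at a time, using (2) and (F1)–(F3), yields
$$Q\le_{\rm lr}Q'\le_{\rm lr}\sigma^{J-1}Q .$$
Put $\hat Q(s)=Q(t-s)$ and $\hat Q'(s)=Q'(t'-s)$. Reflection gives
$$\sigma^{\,t'-t-J+1}\hat Q\le_{\rm lr}\hat Q'\le_{\rm lr}\sigma^{\,t'-t}\hat Q .$$
By (1), (2) and (F5), it follows that
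$$\sigma^{-J}\hat Q\le_{\rm lr}\hat Q'\le_{\rm lr}\sigma^{J}\hat Q,\qquad \sigma^{-J}P_j\le_{\rm lr}P'_j\le_{\rm lr}\sigma^{J}P_j .$$

The conditional laws of $s_j$ on the two cells are proportional to $U=P_j\hat Q$ and $U'=P'_j\hat Q'$. By (F4), $\sigma^{-J}U\le_{\rm lr}U'\le_{\rm lr}\sigma^JU$. By (F2), corresponding quantiles of these laws differ by at most $J$. The two conditional laws of $n_j$ can therefore be coupled so that they always differ by at most $(J+1)q_j\le(J+1)L$.

*Step 3: from counts to bits.* For $u\in I_j$ and $0\le n\le|I_j|$, let $g_u(n)=\Pr[b_u=1\mid n_j=n]$. A cell depends only on the class counts, so the mean of $b_u$ on a cell is the mean of $g_u(n_j)$ on that cell.

Let $\pi$ be the law of $n_j-b_u$. The odds of $g_u(n)$ are $e^{\theta_u}\pi(n-1)/\pi(n)$, which is nondecreasing in $n$ because $\pi$ is log-concave. Also $\sum_{u\in I_j}g_u(n)=n$. Together these give
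$$\sum_{u\in I_j}|g_u(n)-g_u(n')|=|n-n'| .$$
Under the coupling of Step 2, class $j$ therefore contributes at most $(J+1)L$ to the $\ell_1$ distance between the two means. The total is at most $J(J+1)L\le K_0$. ∎

### Moving a threshold with a quantile

**Lemma 6.** *Let $I$ be finite and nonempty, let $w\in\{1,\dots,W\}^I$, and let $r$ be a subset sum of $w$. Let $(\xi_i)_{i\in I}$ be independent, with $\xi_i\sim\mathsf{Lap}(\kappa_i)$ and $\kappa_i\le\kappa$. For $c\in\mathbb R^I$ put*
$$H(c)=\Pr\Big[\sum_iw_i\,[c_i+\xi_i\ge0]=r\Big].$$
*There are a $1$-Lipschitz function $Y$ and a $2\kappa(K_0+1)$-log-Lipschitz function $\psi$ on $\mathbb R^I$ such that, for every $c$ and every measurable $\varphi\ge0$,*
$$\int_{\mathbb R}\varphi(t)\,H(c-t\mathbf 1)\,dt=\mathbb E\Big[\varphi\big(Y(c+\xi)\big)\,\psi\big(c-Y(c+\xi)\mathbf 1\big)\Big]. \tag{3}$$

*Proof.* Let $h=\max(r,1)$, so that $1\le h\le\sum_iw_i$. Define the weighted quantile
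$$Y(x)=\max\Big\{t:\ \sum_iw_i\,[x_i\ge t]\ge h\Big\}.$$
It is monotone and satisfies $Y(x+s\mathbf 1)=Y(x)+s$, so it is $1$-Lipschitz.

If the coordinates of $x$ are distinct, then $Y(x)=x_i$ exactly when $h-w_i\le\sum_{j\ne i}w_j[x_j\ge x_i]\le h-1$. Let $f_i$ be the density of $\xi_i$, and put $b_j=[c_j+\xi_j\ge0]$. Then $Y(c+\xi)$ has density $t\mapsto p(c-t\mathbf 1)$, where
$$p(c)=\sum_i f_i(-c_i)\sum_{r'=h-w_i}^{h-1}\Pr\Big[\sum_{j\ne i}w_jb_j=r'\Big].$$
Each term is either identically zero or positive everywhere. Since a density cannot vanish identically, $p>0$. Setting $\psi=H/p$ gives (3).

It remains to bound the variation of $\psi$. By independence,
$$\frac1{\psi(c)}=\sum_i\sum_{r'=h-w_i}^{h-1}\frac{f_i(-c_i)}{\Pr[b_i=0]}\cdot\frac{\Pr[b_i=0,\ w\cdot b=r']}{\Pr[w\cdot b=r]} .$$
In each nonzero term, the first factor is $2\kappa$-log-Lipschitz. The log-odds of $b_j$ are $2\kappa$-Lipschitz in $c_j$, and $|r-r'|\le W$. So Lemma 5 shows that the second factor is $2\kappa K_0$-log-Lipschitz. Taking the sum and its reciprocal completes the proof. ∎

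### Removing the conflicts

Fix a feasible path $\rho$. Delete the counted samples with $\omega_i=0$, which affect neither observations nor conflicts. The *base* $\beta(u)$ of a sample $u$ is $u$ itself if $u$ is plain, and $\tau(u)$ if $u$ is counted.

**Lemma 7.** *There is a set $B$ of at most $2(4W+1)^{2m}\nu(\rho)$ samples such that the samples outside $B$, called* free, *have the following properties.*

- *(a) The base of a free input sample is incomparable with every disclosed sample.*
- *(b) If $u\ne v$ are free and $\beta(u)\preceq\beta(v)$, then either both are non-input samples, or both are counted and $\omega_u$ is a positive multiple of $\omega_v$.*

*Proof.* Call a set a *potential conflict* if it is a conflict for some resolution. Take a maximal family of disjoint potential conflicts, and let $B$ be its union.

A counted sample is never interior to a chain of arcs. So whether a given set is a conflict depends only on the signs of $\lambda\cdot\omega_u$ for its own counted members, and hence on at most $2m$ entries of $\lambda$. A uniformly random resolution therefore makes each member of the family a conflict with probability at least $(4W+1)^{-2m}$. By linearity of expectation, the family has at most $(4W+1)^{2m}\nu(\rho)$ members. This bounds $|B|$.

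By maximality, no potential conflict consists of free samples. A single counted sample can be placed on either side of its base by taking $\lambda$ to be a signed unit vector. Thus a failure of (a) gives a free singleton conflict. Likewise, a failure of (b) in which at most one of $u,v$ is counted gives a free pair conflict.

Finally, suppose that (b) fails with both samples counted. Write $x=\omega_u$ and $y=\omega_v$. It suffices to find a resolution with $\lambda\cdot x<0<\lambda\cdot y$, since then $u\prec_\lambda\beta(u)\preceq\beta(v)\prec_\lambda v$. If $x$ is a negative multiple of $y$, a signed unit vector works. Otherwise there are two coordinates, say 1 and 2, with $\delta=x_1y_2-x_2y_1\ne0$. Set
$$(\lambda_1,\lambda_2)=\operatorname{sgn}(\delta)\,(-x_2-y_2,\ x_1+y_1),$$
and set all other entries to zero. The entries are bounded by $2W$, and $\lambda\cdot x=-|\delta|$ while $\lambda\cdot y=|\delta|$. ∎

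### Proof of the upper bound in Theorem 1

Fix $\epsilon>0$ and adjacent inputs $a,a'$. Put $\kappa=d_{\max}\epsilon$ and $\Delta_v=a'_v-a_v$. Let $B$ be given by Lemma 7.

*Step 1: refining the observation.* A *pivot* is the base of a free counted sample. Every pivot belongs to $B$, by (b). Join two pivots when they are comparable, and call the connected components *clusters*. There are at most $|B|$ clusters.

For a cluster $G$, let $I_G$ be the set of free counted samples with base in $G$. By (b), their effects are positive multiples of one another. So there is a primitive integer vector $e_G$ such that $\omega_i=w_ie_G$ with $w_i\in\{1,\dots,W\}$ for all $i\in I_G$. Put
$$T_G=\sum_{i\in I_G}w_i\,[Z_i\ge Z_{\tau(i)}].$$

The report is determined by the tallies $T_G$ and the results of the counted samples in $B$. Every observation is therefore a finite disjoint union of events that specify all of these. It suffices to prove the privacy inequality for one such event.

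Let $V'$ consist of the plain samples and the counted samples in $B$. Add an arc for the specified result of each counted sample in $B$. This extends $\preceq$ to $V'$ without changing it on plain samples. The refined event has the form
$$E=\{Z_{V'}\in O,\ \ Z_D\in S,\ \ T_G=r_G\text{ for all }G\},$$
where $O$ is defined by the inequalities of the arcs, and each $r_G$ is a subset sum of the weights in $I_G$.

*Step 2: shifting the samples in $V'$.* Let a number $s_G\in[-1,1]$ be given for each cluster. Call the free plain samples, the disclosed samples and the pivots *anchors*. Prescribe their shifts by
$$\gamma_v=\begin{cases}\Delta_v&\text{if }v\text{ is free and plain},\\0&\text{if }v\text{ is disclosed},\\ s_G&\text{if }v\in G.\end{cases}$$

These prescriptions agree on comparable anchors, including an anchor that falls under two cases. Indeed, by Lemma 7, a pivot is comparable with no free plain sample and no disclosed sample. Comparable pivots lie in the same cluster. A free plain sample that is comparable with a disclosed sample, or with another free plain sample, is a non-input sample, so its prescribed shift is zero.

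Extend $\gamma$ to $V'$ by
$$\gamma_v=\max\big(\{-1\}\cup\{\gamma_u:\ u\preceq v,\ u\text{ an anchor}\}\big).$$
This keeps the prescribed values, lies in $[-1,1]$, and is monotone in $\preceq$. Hence adding $\gamma$ maps $O$ into $O$ and leaves the disclosed coordinates unchanged.

Let $f_v$ be the density of $\xi_v$. For $z\in\mathbb R^{V'}$ define
$$\Phi_a(z)=[z\in O,\ z_D\in S]\prod_{v\in V'}f_v(z_v-a_v-\mu_v).$$
We have $\gamma_v=\Delta_v$ outside $B$, and $|\gamma_v-\Delta_v|\le2$ on $B$. Therefore
$$\Phi_a(z)\le e^{2\kappa|B|}\,\Phi_{a'}(z+\gamma)\qquad\text{for all }z. \tag{4}$$

*Step 3: choosing the shifts of the clusters.* Choose a representative pivot in each cluster $G$, and let $t_G$ be its coordinate. For $v\in G$ write $z_v=t_G+o_v$, where the representative has offset zero. Let $o$ collect the other offsets, and let $y$ collect the coordinates of the non-pivots in $V'$. The linear change of variables $z=z(o,t,y)$ preserves volume.

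Define $c_G\in\mathbb R^{I_G}$ by $(c_G)_i=a_i+\mu_i-o_{\tau(i)}$. Let $H_G$, $Y_G$ and $\psi_G$ be the functions of Lemma 6 for $I_G$ and $r_G$. They do not depend on $a$ or $o$. Given $Z_{V'}=z$, the tallies are independent, and $T_G=r_G$ has probability $H_G(c_G-t_G\mathbf 1)$. Thus
$$\Pr\nolimits_a[E]=\iiint\Phi_a\big(z(o,t,y)\big)\prod_GH_G(c_G-t_G\mathbf 1)\,dt\,dy\,do .$$
Apply (3) to each variable $t_G$, using Tonelli's theorem. This gives
$$\Pr\nolimits_a[E]=\int\mathbb E_\xi\Big[\prod_G\psi_G(c_G-\hat t_G\mathbf 1)\int\Phi_a\big(z(o,\hat t,y)\big)\,dy\Big]\,do, \tag{5}$$
where $\xi$ is the noise of the free counted samples and $\hat t_G=Y_G(c_G+\xi_{I_G})$. The same formula holds for $a'$, with $c'_G$ and $\hat t'_G$ in place of $c_G$ and $\hat t_G$.

We compare the two versions of (5) at the same $o$ and $\xi$. Since $\|c'_G-c_G\|_\infty\le1$ and $Y_G$ is $1$-Lipschitz, the numbers $s_G=\hat t'_G-\hat t_G$ lie in $[-1,1]$. The two arguments of $\psi_G$ then differ by at most 2, so
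$$\psi_G(c_G-\hat t_G\mathbf 1)\le e^{4\kappa(K_0+1)}\,\psi_G(c'_G-\hat t'_G\mathbf 1). \tag{6}$$

Use these $s_G$ in Step 2. The resulting vector $\gamma$ does not depend on $y$. Adding it to $z(o,\hat t,y)$ leaves $o$ unchanged, replaces $\hat t$ by $\hat t'$, and translates $y$. Integrating (4) over $y$ therefore gives
$$\int\Phi_a\big(z(o,\hat t,y)\big)\,dy\le e^{2\kappa|B|}\int\Phi_{a'}\big(z(o,\hat t',y)\big)\,dy. \tag{7}$$

Substitute (6) and (7) into (5). Since there are at most $|B|$ clusters,
$$\Pr\nolimits_a[E]\le e^{\kappa|B|(4K_0+6)}\Pr\nolimits_{a'}[E]\le e^{Kd_{\max}\nu(\rho)\,\epsilon}\Pr\nolimits_{a'}[E],$$
where the last inequality uses the bound on $|B|$ from Lemma 7. Summing over the refined events proves $\operatorname{cost}(\rho)\le Kd_{\max}\nu(\rho)$. ∎
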